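# Backward Stable Quadratically Constrained Least Squares From Inexact Black Box Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a backward stable least squares solver, used as a black box, can minimize $\|Ax-b\|$ subject to $\|Bx\|^2\le c$ with a comparable backward error. Let $u$ be the backward error of the box, assumed small, and let $L=\log_2\log_2(1/u)$. In the worst case it is not enough to adjust the Lagrange multiplier. Every rescaled answer of the box can have backward error of order at least $u^{1/2}$, even when $B=I$. For general $B$, every linear combination of answers can have backward error of order at least $u^{2/3}$. Our main result removes this loss for any normwise backward stable box that also accepts new right-hand sides and an appended multiple of the identity. We reach backward error $Lu$ in $O(L^3)$ calls, and $u$ in $O(L^4\log L)$ calls, with no assumption on rank or conditioning. If $B=I$ and the box is stable in $A$ and $B$ separately, then $O(L)$ calls with the original right-hand side give backward error $O(u)$. Arithmetic outside the box is taken to be exact, and backward error $\eta$ allows $\sqrt c$ to move by $\eta\|B\|\|x\|$.

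## 1 Introduction

The least squares problem with a quadratic inequality constraint (LSQI) is

$$\begin{aligned}&\text{minimize}&&\|Ax-b\|\\&\text{subject to}&&\|Bx\|\le\Delta,\end{aligned}\tag{1}$$

where $A\in R^{m\times n}$, $B\in R^{p\times n}$, $b\ne0$ and $\Delta=\sqrt c>0$. All norms are $l_2$ norms. We scale the data so that $\|A\|\le1$ and $\|B\|\le1$.

Chan, Olkin and Cooley [COC] proposed to solve (1) by calling a black box for the unconstrained problems

$$\min_x\left\|\begin{pmatrix}A\\\sqrt\lambda B\end{pmatrix}x-\begin{pmatrix}b\\0\end{pmatrix}\right\|.\tag{2}$$

The multiplier $\lambda$ is adjusted until the solution $x(\lambda)$ satisfies the secular equation $\|Bx(\lambda)\|=\Delta$. In this way the constrained problem inherits the speed of any solver that exploits structure in the matrices. Our question is whether it can also inherit the accuracy of that solver.

The question matters because constraints are imposed mainly on ill-conditioned problems. A good solver applied to such a problem returns the exact solution of a nearby problem, which may share no digits with $x(\lambda)$. The nearby problem also changes from call to call. Hence the computed secular function need not be monotone or continuous, and it may have no root.

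With exact solves the secular equation is well understood. The classical iterations are those of [Rei], [Heb], [Gan] and [MS], and later methods include [GRT] and [AG]. Ye [Ye] obtained an iteration count that is doubly logarithmic in the tolerance. The level-set methods of [ABD] allow inexact solves, but ask for more accurate ones as the root is approached. Malyshev [Mal] studied the backward error of a given approximate solution on a sphere. Factorization methods [Eld] avoid the difficulty by giving up the black box. We know of no earlier black box method for (1) with a backward error bound independent of conditioning.

We use the following measure of accuracy.

**Definition 1.1** *A vector $x$ is an $\eta$-solution of (1) if it minimizes $\|(A+E)y-b\|$ subject to $\|(B+F)y\|\le\Delta'$, for some $E$, $F$ and $\Delta'\ge0$ with*

$$\|E\|\le\eta,\qquad\|F\|\le\eta,\qquad|\Delta'-\Delta|\le\eta\|x\|.$$

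The radius may thus move by the amount that $F$ can change $\|Bx\|$.

We consider two kinds of black box.

- A *normwise* box is given a matrix $K$ and a vector $f$. It returns a minimizer of $\|(K+Z)h-(f+z)\|$, where $\|Z\|\le u\|K\|$ and $\|z\|\le u\|f\|$. This is the usual meaning of backward stability [Hig].
- A *blockwise* box is given only $\lambda\ge0$. It returns a solution of (2) with $A$ and $B$ replaced by $A+E$ and $B+F$, where $\|E\|,\|F\|\le u$. On (2) this is the stronger guarantee (compare [CH]).

The perturbations are unknown and may be chosen adversarially at each call. The bound $u$ is known, includes any factors depending on the dimensions, and is below a small absolute constant. Operations outside the box are exact, as residuals are in the simplest model of iterative refinement. Throughout,

$$L=\log_2\log_2(1/u),$$

the constants in $O(\cdot)$ are absolute, and $\|y\|_N=(y^TNy)^{1/2}$.

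Table 1.1 summarizes our results. The first two rows are worst-case lower bounds. The last two are the main theorem, and hold for all $A$, $B$, $b$ and $\Delta$.

| Constraint | Method | Box | Backward error | Calls |
|---|---|---|---|---|
| $B=I$ | vary $\lambda$, rescale one answer | blockwise | $\Omega(u^{1/2})$ | any number |
| general | vary $\lambda$, combine answers linearly | blockwise | $\Omega(u^{2/3})$ | any number |
| $B=I$ | vary $\lambda$, combine two answers | blockwise | $O(u)$ | $O(L)$ |
| general | vary $\lambda$, damping and right-hand side | normwise | $Lu$ | $O(L^3)$ |
| general | the same | normwise | $u$ | $O(L^4\log L)$ |

Table 1.1: Attainable Backward Errors

Damping means appending a multiple of $I$ to the matrix in (2). It preserves sparsity and Toeplitz blocks.

Several ingredients come from elsewhere. The rank-one perturbations in Lemma 3.1 follow Stewart [Ste]. Combining a feasible with an infeasible solution is familiar in Lagrangian relaxation [JV], and is related to the final step of [MS]. Section 4 builds on least squares refinement [Bjo] and on iterated Tikhonov regularization [HG]. Increasing the regularization to make a gradient small is an idea of [All]. Refinement with slight damping is used in [EMN] to stabilize randomized solvers for the unconstrained problem.

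Section 2 proves the lower bounds, and section 3 treats $B=I$. In section 4 we show how to obtain normal equation residuals of order $u^2$ from a normwise box. Section 5 uses this to prove the main theorem, and section 6 states what remains open.

## 2 Limits Of Root-Finding Techniques

Each of the four iterations in [COC] returns an answer of the box for some $\lambda$. Natural improvements are to rescale that answer, or to solve (1) over the span of all the answers. Neither suffices, however the multipliers are chosen.

**Theorem 2.1** *There is an absolute constant $k>0$ with the following properties.*

1. *For some $2\times2$ problem with $B=I$ and some blockwise box, no multiple of any answer is a $ku^{1/2}$-solution.*
2. *For some $4\times4$ problem with nonsingular $A$ and $B$ and some blockwise box, no linear combination of answers is a $ku^{2/3}$-solution.*

**Proof.** Let $v=u/2$ and $2u\le\sigma\le1/4$, and take

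$$A=\operatorname{diag}(1,\sigma,v,1),\quad B=\operatorname{diag}(1,1,v,1),\quad b=(1,1,0,0)^T,\quad\Delta=\sqrt2.$$

For part 1, delete the last two coordinates throughout.

*The box.* It replaces $\sigma$ by $\tilde\sigma=\sigma+v$ if $\lambda\le\sigma$, and by $\tilde\sigma=\sigma-v$ otherwise. Then $x_1=1/(1+\lambda)$ and $x_2=\tilde\sigma/(\tilde\sigma^2+\lambda)$. We have $\tilde\sigma^2+\lambda\le2\max(\sigma,\lambda)$ and $|\tilde\sigma-\lambda|\ge(v/\sigma)\max(\sigma,\lambda)$. Therefore

$$\frac{|x_2-x_1|}{x_1}=\frac{|\tilde\sigma-\lambda|(1-\tilde\sigma)}{\tilde\sigma^2+\lambda}\ge\frac u{8\sigma}.\tag{3}$$

The box completes its answer by

$$x_3=\frac{x_2-x_1}\sigma,\qquad x_4=\frac{u^2}{16\sigma^2}\,x_1.\tag{4}$$

By (3), $|x_4/x_3|\le v$. Replace the third columns of $A$ and $B$ by $(0,0,0,-x_4/x_3)^T$. The last two rows of both residuals then vanish, so the answer is a minimizer. The perturbations have norm at most $u$.

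*The $\eta$-solutions.* Let $x$ be an $\eta$-solution and put $\beta=\eta(1+\|x\|)$. Suppose that $u\le\eta\le k_0\sigma$ and $\beta,\sigma\le k_0$, for a small absolute constant $k_0$. We claim that

$$x_1=1+O(\sigma+\beta),\qquad x_2=1+O(\sigma+\beta),\qquad x_4=O(\beta).\tag{5}$$

Write

$$\begin{aligned}r&=b-(A+E)x=(1-x_1,\,1-\sigma x_2,\,0,\,-x_4)^T+O(\beta),\\s&=(B+F)x=(x_1,x_2,0,x_4)^T+O(\beta).\end{aligned}$$

Since $\|s\|\le\Delta'=\sqrt2+O(\beta)$, both vectors are $O(1)$. Since $\Delta'>0$, the perturbed problem has a multiplier $\lambda\ge0$, and

$$A^Tr-\lambda B^Ts=O(\eta(1+\lambda)).$$

Rows 1 and 4 give $x_1=1/(1+\lambda)+O(\beta)$ and $x_4=O(\beta)$. Row 2 gives

$$\lambda(s_2+O(\eta))=\sigma(1+O(k_0)).$$

Thus $\lambda>0$, the constraint is active, and $x_1^2+x_2^2=2+O(\beta)$. It follows that $|s_2|\ge1/2$. Row 2 now shows that $s_2>0$ and $\lambda=O(\sigma)$, which proves (5).

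1. Take $\sigma=k_1\sqrt u$ and $\eta=k_0\sigma$. An $\eta$-solution has $\|x\|\le2$, so (5) gives $|x_2-x_1|/|x_1|=O(k_1\sqrt u)$. For a multiple of an answer this ratio is at least $\sqrt u/(8k_1)$, by (3). These bounds conflict when $k_1$ is small.

2. Take $\sigma=u^{2/3}$ and $\eta=k_2\sigma$ with $k_2$ small. Suppose a linear combination $x$ of answers is an $\eta$-solution. It satisfies the linear relations (4), so
$$\|x\|\le\frac3\sigma\|Bx\|\le\frac3\sigma(\sqrt2+2\eta\|x\|).$$
Hence $\|x\|=O(1/\sigma)$ and $\beta=O(k_2)$, and (5) applies. By (4) and (5), $|x_3|=O(1+\beta/\sigma)=O(1+k_2\|x\|)$. So in fact $\|x\|=O(1)$, and $x_4=O(k_2\sigma)$. But (4) gives $x_4=\sigma x_1/16\ge\sigma/32$, a contradiction. $\square$

The second example has the form $A=HG$, $B=G$ with $G$ numerically singular. This is the form of the filter design problem that motivated [COC].

## 3 A Chord Step For The Standard Form

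We begin with a test for $\eta$-solutions. It is valid for every $B$ and does not use the scaling of $A$.

**Lemma 3.1** *Let $\lambda\ge0$, $r=b-Ax$, $s=Bx$ and $e=A^Tr-\lambda B^Ts$. Suppose that*

(i) $\|e\|\le\eta\max\{\|r\|,\ \lambda\|s\|,\ \eta\|x\|\}$;

(ii) $\|s\|\le\Delta+\eta\|x\|$, *and* $\|s\|\ge\Delta-\eta\|x\|$ *if* $\lambda>0$;

(iii) $r^TAx\ge0$ *if* $\lambda\|s\|>\|r\|>\eta\|x\|$.

*Then $x$ is a $2\eta$-solution.*

**Proof.** There are three cases.

1. If $\|r\|\le\eta\|x\|$, then $E=rx^T/\|x\|^2$ makes the residual zero. Take $F=0$ and $\Delta'=\max(\Delta,\|s\|)$.

2. If $\|r\|>\eta\|x\|$ and $\|r\|\ge\lambda\|s\|$, take $E=-re^T/\|r\|^2$ and $F=0$. Then $(A+E)^Tr=\lambda B^Ts$. The new residual is $(1+e^Tx/\|r\|^2)r$, a positive multiple of $r$. So $x$ is optimal for $\Delta'=\|s\|$ if $\lambda>0$, and for $\Delta'=\max(\Delta,\|s\|)$ if $\lambda=0$.

3. Otherwise take $E=0$ and $F=se^T/(\lambda\|s\|^2)$. Then
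$$A^Tr=\lambda(B+F)^Ts,\qquad(B+F)x=\frac{r^TAx}{\lambda\|s\|^2}\,s.$$
Put $\Delta'=\|(B+F)x\|$. By (iii), every $y$ with $\|(B+F)y\|\le\Delta'$ satisfies $r^TA(y-x)\le0$, so $x$ is optimal.

In each case $\|E\|,\|F\|\le\eta$ and $|\Delta'-\Delta|\le2\eta\|x\|$. $\square$

For the rest of this section $B=I$ and the box is blockwise. Call an answer *outside* if its norm exceeds $\Delta$, and *inside* otherwise. A *bracket* consists of an outside answer $x_1$ at $\lambda_1$ and an inside answer $x_2$ at $\lambda_2=(1+\delta)\lambda_1$, with $\delta>0$. Let $C\ge1$ be a sufficiently large absolute constant. The procedure is as follows.

1. If the answer at $\lambda=(100u)^2$ is inside, return it. If the answer at $\lambda=1/u$ is outside, scale it to norm $\Delta$ and return it.
2. Bisect on $\log\lambda$ until a bracket has $\delta\le1/(8C)$.
3. While $\delta>u$, find the secant zero $\lambda_s$ of $\|x\|^2-\Delta^2$ and call the box at $\lambda_s\pm C\delta^2\lambda_1$. A trial point beyond an endpoint is replaced by that endpoint and its old answer. If the two trials form a bracket, adopt it. Otherwise leave the loop.
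4. Return the point $x=(1-t)x_1+tx_2$, $0\le t\le1$, with $\|x\|=\Delta$.

The proof shows that a secant step can fail only when the chord is already accurate enough.

**Theorem 3.2** *If $B=I$ and the box is blockwise, this procedure makes $O(L)$ calls and returns a feasible $O(u)$-solution.*

**Proof.** Step 2 takes $O(L)$ calls. In step 3 the quantity $2C\delta\le1/4$ is replaced by at most its square in each round, so there are $O(L)$ rounds.

It suffices to find $r$ and $\lambda\ge0$, with $\lambda=0$ unless $\|x\|=\Delta$, such that

$$b-Ax-r=O(u\|x\|),\qquad A^Tr-\lambda x=O\big(u(\|b-Ax\|+\lambda\|x\|+u\|x\|)\big).\tag{6}$$

Indeed, a rank-one change of $A$ of size $O(u)$ makes $r$ the exact residual, and Lemma 3.1 then applies. Its condition (iii) follows from (i), because $r^TAx=\lambda\|x\|^2+x^Te$.

An answer $\hat x$ at $\lambda$, with perturbed residual $\hat r=b-(A+E)\hat x$, satisfies

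$$\|b-A\hat x-\hat r\|\le u\|\hat x\|,\qquad\|A^T\hat r-\lambda\hat x\|\le3u(\|\hat r\|+\lambda\|\hat x\|).\tag{7}$$

At the first exit of step 1, (6) holds with $r=\hat r$ and multiplier $0$. At the second exit $x=\alpha\hat x$ with $0<\alpha<1$. There (6) holds with $r=b-Ax$ and multiplier $\lambda/\alpha$, since $\|r-\hat r\|\le2\|\hat x\|=2u(\lambda/\alpha)\|x\|$.

*The chord.* Consider the last bracket, with perturbed residuals $r_1,r_2$ and chord point $x$. Put

$$W=\|b-Ax\|+\lambda_1\Delta+u\Delta.$$

We have $\|x_2\|\le\Delta$, and hence $(1-t)\|x_1\|\le2\Delta$. Comparing $x_1$ with $x$ in the perturbed problem that $x_1$ solves gives

$$\|r_1\|^2+\lambda_1(1-u)^2\Delta^2\le(\|b-Ax\|+u\Delta)^2+\lambda_1(1+u)^2\Delta^2,$$

so $\|r_1\|\le2W$. The vector $r=(1-t)r_1+tr_2$ is within $3u\Delta$ of $b-Ax$, so $t\|r_2\|\le5W$. With $\lambda=(1-t)\lambda_1+t\lambda_2$, (7) yields

$$A^Tr-\lambda x=O(uW)+t(1-t)\,\delta\lambda_1(x_2-x_1).\tag{8}$$

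If $\delta\le u$, this proves (6). Otherwise the secant step failed on this bracket.

*The errors in the answers.* Let $\mu=\sqrt{\lambda_1}\ge100u$, $N=A^TA+\lambda_1I$ and

$$\Theta(y)=\|y\|+(\|b-Ay\|+\lambda_1\|y\|)/\mu.$$

By (7), an answer at any $\lambda\in[\lambda_1,\lambda_2]$ has $\|\hat x-x(\lambda)\|_N\le5u\Theta(\hat x)$. Also

$$|\Theta(y)-\Theta(y')|\le(1+2/\mu)\|y-y'\|_N.$$

Hence $\Theta(\hat x)$ and $\Theta(x(\lambda))$ agree within a factor of 2. The SVD of $A$ shows that $\Theta(x(\lambda))$ varies by at most a factor of 2 over the bracket. The bounds above give $(1-t)\Theta(x_1)+t\Theta(x_2)=O(\Delta+W/\mu)$. So every answer in the bracket satisfies

$$\|\hat x-x(\lambda)\|_N=O(\nu),\qquad\nu\equiv u(\Delta+W/\mu).$$

*The failed step.* Let $S=\|\lambda_1x(\lambda_1)\|_{N^{-1}}^2$. By the SVD, the derivative of $\lambda_1\|x(\lambda_1(1+\tau))\|^2$ is $-2S(1+O(\delta))$ for $0\le\tau\le\delta$. An answer at $\lambda_1(1+\tau)$ therefore has

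$$\lambda_1\|\hat x\|^2=\lambda_1\|x(\lambda_1)\|^2-2\tau S+O(\delta^2S+\nu\sqrt S+\nu^2).$$

If $\nu\le\delta^2\sqrt S$, the error term is $O(\delta^2S)$, and the secant step succeeds for $C$ large enough. It failed, so $\delta^2\sqrt S<\nu$. Since $\|x(\lambda_2)-x(\lambda_1)\|_N\le\delta\sqrt S$, we conclude that

$$\delta\|x_2-x_1\|_N=O(\nu).\tag{9}$$

If $W/\mu\ge\Delta$, the last term of (8) is $O(\mu\nu)=O(uW)$, and (6) holds.

If $W/\mu<\Delta$, then $\nu\le2u\Delta$, and we use different weights for the residuals. Define $t'$ and $\lambda'\in[\lambda_1,\lambda_2]$ by

$$(1-t')\lambda_1=(1-t)\lambda',\qquad t'\lambda_2=t\lambda',$$

and put $r'=(1-t')r_1+t'r_2$. Then $A^Tr'-\lambda'x=O(uW)$ by (7). As $|t'-t|\le\delta$, (7) and (9) give

$$b-Ax-r'=O(u\Delta)+(t'-t)A(x_2-x_1)=O(u\Delta).$$

Again (6) holds. $\square$

Here the whole perturbation can be placed in $A$. This is clear if $x$ is an unconstrained minimizer for $A+E$. Otherwise $\|x\|=\Delta$, and we write $(I+F)x=\alpha Ux$ with $U$ orthogonal and $|\alpha-1|+\|U-I\|=O(u)$. Then $x$ solves (1) with $B=I$, the original $b$ and $\Delta$, and the matrix $\alpha(A+E)(I+F)^{-1}U$.

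## 4 A Refinement Procedure

From now on the box is normwise. Call a matrix *admissible* if it stacks a multiple of $A$, a multiple of $B$, and one or more positive multiples of $I$. Plane rotations merge the identity blocks without weakening the backward error bounds. Thus the box only has to accept the matrix of (2), scaled, with one multiple of $I$ appended. Every matrix we give it has condition number at most $1/(50u)$.

Near this limit the usual refinement estimates give at best a fixed gain per call. We obtain much faster convergence by changing the damping at a doubly exponential rate. It increases in the first lemma and decreases in the second.

**Lemma 4.1** *Let $J$ be admissible with $\|J\|\le\sqrt2$. For any $f$, $O(L)$ calls produce $h$ with*

$$\|J^T(f-Jh)\|\le C_0Lu\|f\|,$$

*where $C_0\ge1$ is an absolute constant.*

**Proof.** Let $T_0=100$, $T_{j+1}=\min(T_j^{3/2},1/u)$ and $\rho_j=T_ju$. Starting from $f_0=f$, call the box on

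$$J_j=\begin{pmatrix}J\\\rho_jI\end{pmatrix},\qquad\bar f_j=\begin{pmatrix}f_j\\0\end{pmatrix}.$$

Let $h_j$ be its answer, and set $f_{j+1}=f_j-Jh_j$. Stop after the step with $\rho_j=1$, which has $j=O(L)$, and return $h=\sum h_j$.

In step $j$ the perturbations satisfy $\|Z\|\le2u$ and $\|z\|\le u\|f_j\|$. The perturbed residual $w$ satisfies

$$\bar f_j-J_jh_j=w-z+Zh_j,\qquad(J_j+Z)^Tw=0,\qquad\|w\|\le(1+u)\|f_j\|.$$

Also $\|h_j\|\le2\|f_j\|/\rho_j$. Hence $\|f_{j+1}\|\le(1+6/T_j)\|f_j\|$, and $\|f_j\|\le2\|f\|$ for all $j$. Put $\tau=u\|f\|$. Multiplying the first relation by $J_j^T$ gives

$$J^Tf_j-J_j^TJ_jh_j=J_j^TZh_j+\xi_j,\qquad\|\xi_j\|\le10\tau.\tag{10}$$

For the analysis we maintain a splitting $J^Tf_j=J^Tp_j+q_j$, with $p_0=f$ and $q_0=0$. Let $Z_1$ and $Z_2$ be the two row blocks of $Z$. By (10) we may take

$$p_{j+1}=Z_1h_j,\qquad q_{j+1}=\rho_j^2h_j+\rho_jZ_2h_j+\xi_j.$$

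With $a_j=\rho_j^2\|h_j\|$, it follows that

$$\rho_{j+1}\|p_{j+1}\|\le2T_j^{-1/2}a_j,\qquad\|q_{j+1}\|\le(1+2/T_j)a_j+10\tau.$$

Now solve (10) for $h_j$, using $\|(J_j^TJ_j)^{-1}J_j^T\|\le1/\rho_j$ and $\|(J_j^TJ_j)^{-1}\|\le1/\rho_j^2$. This gives

$$(1-2/T_j)a_j\le\rho_j\|p_j\|+\|q_j\|+10\tau.$$

Thus $a_0=O(\tau)$ and

$$(1-2/T_{j+1})a_{j+1}\le(1+4T_j^{-1/2})a_j+20\tau.$$

The sum of the $T_j^{-1/2}$ is bounded, so $a_j=O((j+1)\tau)$. In the last step $\|p_{j+1}\|\le2ua_j$, and therefore $J^Tf_{j+1}=O(L\tau)$. $\square$

**Lemma 4.2** *Let $K$ be admissible with $\|K\|\le1$, and let $N=K^TK$. Let $\theta>0$ and $Q=2+(Lu)^2/\theta$. For any $g$, $O(L^2+LQ\log Q)$ calls produce $x$ with*

$$\|g-Nx\|\le\theta\,\|N^{-1}g\|.$$

**Proof.** Put $v=C_0Lu$ and $X=\|N^{-1}g\|$. Suppose the current iterate $x$ has error $d=N^{-1}g-x$ and residual $q=Nd$. For $0<\rho\le1$, apply Lemma 4.1 to

$$J=\begin{pmatrix}K\\\rho I\end{pmatrix},\qquad f=\begin{pmatrix}0\\q/\rho\end{pmatrix}.$$

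We obtain $h$ with

$$(N+\rho^2I)h=q-\xi,\qquad\|\xi\|\le(v/\rho)\|q\|.\tag{11}$$

Let $P=\rho^2(N+\rho^2I)^{-1}$. The error and residual of $x+h$ are

$$d^+=Pd+P\xi/\rho^2,\qquad q^+=Pq+(I-P)\xi,\tag{12}$$

and $\|Pq\|\le\rho^2\|d\|$.

Start from $x=0$ and $T_0=1/v$. Put $T_j=T_{j-1}^{4/5}$ and $\rho_j=T_jv$, and take steps with $\rho=\rho_1,\rho_2,\ldots$ as long as $T_j\ge100$. We claim that

$$\|d_j\|\le\Big(1+3\sum_{i=1}^jT_i^{-1/2}\Big)X\le2X,\qquad\|q_j\|\le3\rho_j^2X.$$

The sum is at most $\sum_{i\ge0}10^{-(5/4)^i}<1/3$. The claim holds for $j=0$. If it holds for $j-1$, then in step $j$

$$\|\xi\|\le3\rho_{j-1}^2X/T_j=3T_j^{-1/2}\rho_j^2X,$$

and (12) gives it for $j$. This stage takes $O(L)$ steps, or $O(L^2)$ calls. Its last value $\rho$ lies between $100v$ and $317v$.

Keep this $\rho$ and take $\ell=\max(2,\lceil8\rho^2/\theta\rceil)=O(Q)$ more steps. In each, apply (11) repeatedly to its own residual until $\|\xi\|\le\ell^{-2}\|q\|$. This needs $O(\log\ell)$ repetitions. By (12) the residuals stay below $6\rho^2X$. Since $\|P^\ell N\|\le\rho^2/\ell$, the final residual is at most

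$$\frac{2\rho^2X}\ell+\ell\cdot\frac{6\rho^2X}{\ell^2}\le\theta X.\qquad\square$$

## 5 Theoretical Results For General Constraints

**Theorem 5.1** *Suppose a normwise box accepts admissible matrices and arbitrary right-hand sides. For every problem (1), one can compute*

1. *an $Lu$-solution with $O(L^3)$ calls;*
2. *a $u$-solution with $O(L^4\log L)$ calls.*

*The exact work outside the box is $O(1)$ vector operations and products with $A$, $A^T$, $B$ and $B^T$ per call. The computed $\eta$-solution, with $\eta=Lu$ or $u$, satisfies $\|Bx\|\le\Delta$ unless $\Delta<\|Bx\|\le\eta\|x\|$.*

The exceptional case is that in which the constraint is numerically the equation $Bx=0$.

We first describe the procedure. Let $\epsilon=\eta/28$, and let $\delta_0\le1/80$ be a small absolute constant, fixed in the proof. Define

$$\bar A=\begin{pmatrix}A\\\epsilon I\end{pmatrix},\qquad\bar B=\begin{pmatrix}B\\\epsilon I\end{pmatrix},\qquad\bar b=\begin{pmatrix}b\\0\end{pmatrix},$$

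$$\gamma_\lambda=\epsilon^2(1+\lambda),\qquad N_\lambda=\bar A^T\bar A+\lambda\bar B^T\bar B\succeq\gamma_\lambda I.$$

For a pair $(x,\lambda)$ put

$$e(x,\lambda)=A^Tb-N_\lambda x,\qquad\omega(x,\lambda)=\|\bar b-\bar Ax\|+\lambda\|\bar Bx\|.$$

Note that $\gamma_\lambda\|x\|\le\epsilon\omega$.

All our linear systems have matrices $N=N_\lambda+\gamma'I$ with $0\le\gamma'\le1+\lambda$. To *solve* $Nx=g$ will mean to apply Lemma 4.2 to this system divided by $3(1+\lambda)$, with $\theta=\delta_0\epsilon^2/3$. The result satisfies

$$\|g-Nx\|\le\delta_0\gamma_\lambda\|N^{-1}g\|.\tag{13}$$

Call $x$ *outside* if $\|\bar Bx\|>\Delta$, and *inside* otherwise. Call $(x,\lambda)$ *low* if $x$ is outside and $\lambda\epsilon\|x\|<\omega/2$. All other pairs are *high*.

1. Solve $N_\lambda x=A^Tb$ for $\lambda=\epsilon^3$ and $\lambda=\epsilon^{-3}$. If the first pair is high, return its $x$. If the second is low, scale its $x$ so that $\|\bar Bx\|=\Delta$ and return it.

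2. Bisect on $\log\lambda$, solving $N_\lambda x=A^Tb$ each time, to find a low pair $(x_1,\lambda_1)$ and a high pair $(x_2,\lambda_2)$ with $\lambda_1<\lambda_2\le(1+\delta_0)\lambda_1$. If $x_2$ is outside, return it.

3. We now hold an outside pair $(x,\lambda)$ and an inside pair $(y,\lambda(1+\delta))$. For $0<t\le\delta$, let $h_t$ denote the result of solving
$$\Big(N_{\lambda(1+t)}+\frac{\gamma_\lambda}\delta I\Big)h=t\lambda\bar B^T\bar Bx.\tag{14}$$
While $\delta>\epsilon^2$, do the following.

   (a) If $x-h_\delta$ is outside, replace $(x,\lambda)$ by $(x-h_\delta,\lambda(1+\delta))$ and go to step 4.

   (b) Otherwise put
$$t_*=\delta\,\frac{\|\bar Bx\|^2-\Delta^2}{\|\bar Bx\|^2-\|\bar B(x-h_\delta)\|^2},$$
$$t_-=(1-10\delta)t_*,\qquad t_+=\min\{\delta,(1+10\delta)t_*\}.$$
Replace the two pairs by $(x-h_{t_\pm},\lambda(1+t_\pm))$ and update $\delta$.

4. Return the point $x_*$ between $x$ and $y$ with $\|\bar Bx_*\|=\Delta$.

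The damping in (14) grows as the bracket shrinks. It is large enough to give the correction a relative error of order $\delta$, which makes the secant step quadratically convergent. It is also small enough for the perturbations it introduces to be summable.

**Proof of Theorem 5.1.** Call a pair *good* if

$$\|e(x,\lambda)\|\le\epsilon\omega/6\qquad\text{and}\qquad\lambda\epsilon\|x\|\le3\omega/4.$$

*Good pairs give solutions.* We claim that a good pair yields an $\eta$-solution if it satisfies condition (ii) of Lemma 3.1 with parameter $14\epsilon$. Let $r=b-Ax$ and $s=Bx$. Since $\omega\le\|r\|+\lambda\|s\|+\epsilon\|x\|+\lambda\epsilon\|x\|$, we have

$$\omega\le12\max\{\|r\|,\lambda\|s\|,\epsilon\|x\|\}.$$

The vector $A^Tr-\lambda B^Ts=e(x,\lambda)+\gamma_\lambda x$ has norm at most $7\epsilon\omega/6$. This gives (i) with parameter $14\epsilon$. In the situation of (iii) the maximum is $\lambda\|s\|$, so $\|e(x,\lambda)\|\le2\epsilon\lambda\|s\|$ and

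$$r^TAx=\lambda\|s\|^2+\gamma_\lambda\|x\|^2+x^Te(x,\lambda)\ge\lambda(\|s\|-\epsilon\|x\|)^2\ge0.$$

The claim follows. Condition (ii) holds in particular when $\|\bar Bx\|=\Delta$, and when $x$ is inside and $\lambda=0$.

*An estimate.* Put $a=\lambda\bar B^T\bar Bx$. If $\|e(x,\lambda)\|\le\epsilon\omega$, then

$$\sqrt{1+\lambda}\,\|a\|_{N_\lambda^{-1}}\le3\omega.\tag{15}$$

For $\lambda\ge1$, use $\|a\|_{N_\lambda^{-1}}\le\sqrt\lambda\|\bar Bx\|\le\omega/\sqrt\lambda$. For $\lambda<1$, write $a=\bar A^T(\bar b-\bar Ax)-e$, which gives $\|a\|_{N_\lambda^{-1}}\le2\omega$.

*Step 1.* By (13), each solution computed in steps 1 and 2 has relative error at most $\delta_0$. Hence

$$\|e(x,\lambda)\|\le2\delta_0\gamma_\lambda\|x\|\le2\delta_0\epsilon\omega.\tag{16}$$

At $\lambda=\epsilon^3$ we have $\lambda\|x\|\le\epsilon^2\omega$, so a high pair is inside. Replacing $\lambda$ by $0$ changes $e$ and $\omega$ by at most $2\epsilon^2\omega$. Thus $(x,0)$ is good.

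At $\lambda=\epsilon^{-3}$ we have $\|x\|\le\epsilon^2\omega$. Replace a low pair by $(\alpha x,\lambda/\alpha)$, where $\alpha=\Delta/\|\bar Bx\|<1$. This leaves $\lambda x$ unchanged, and changes $e$ and $\omega$ by at most $2\epsilon^2\omega$. The new pair is good. Both exits are therefore correct.

*Step 2.* Let $e_i$ and $\omega_i$ belong to $(x_i,\lambda_i)$, and define

$$|d|=\|\bar Ad\|+\lambda_1\|\bar Bd\|\le\sqrt{1+\lambda_1}\,\|d\|_{N_{\lambda_1}}.$$

Call $(x,\lambda)$ *$\kappa$-near* if

$$\lambda_1\le\lambda\le\lambda_2,\qquad|x-x_1|\le\kappa\omega_1,\qquad\|e(x,\lambda)\|\le\kappa\epsilon\omega_1.$$

For such a pair,

$$(1-\kappa)\omega_1\le\omega\le(1+\delta_0)(1+\kappa)\omega_1,\qquad\lambda\epsilon\|x\|\le(1+\delta_0)(\tfrac12+\kappa)\omega_1.$$

So there is an absolute $\kappa_0>0$ such that every $\kappa_0$-near pair is good and has $\omega\le2\omega_1$.

With $\delta=\lambda_2/\lambda_1-1$ we have

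$$N_{\lambda_2}(x_2-x_1)=e_1-e_2-\delta\lambda_1\bar B^T\bar Bx_1.$$

By (15) and (16), $|x_2-x_1|\le5\delta_0\omega_1+2\delta_0\omega_2$. Since $\omega_2\le(1+\delta_0)(\omega_1+|x_2-x_1|)$, it follows that $\omega_2\le2\omega_1$. Both pairs are thus $9\delta_0$-near.

Now fix $\delta_0$ so that $9\delta_0+36\sqrt{\delta_0}\le\kappa_0/2$. Then $(x_2,\lambda_2)$ is good. If $x_2$ is outside, the pair is high because $\lambda_2\epsilon\|x_2\|\ge\omega_2/2$. In that case

$$\Delta<\|\bar Bx_2\|\le\omega_2/\lambda_2\le2\epsilon\|x_2\|,$$

so condition (ii) holds. This exit is correct, and it is the only one that can violate $\|Bx\|\le\Delta$.

*Step 3.* Suppose the current outside pair $(x,\lambda)$ is $\kappa$-near with $\kappa\le\kappa_0$. Let $M_t$ be the matrix in (14), and put

$$\gamma=\gamma_\lambda,\qquad a=\lambda\bar B^T\bar Bx,\qquad S=a^TM_0^{-1}a>0.$$

Then

$$(\gamma/\delta)I\preceq M_0\preceq M_t\preceq(1+\delta)M_0,$$

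and (15) gives $\sqrt{(1+\lambda)S}\le6\omega_1$. Since $\delta>\epsilon^2$, the guarantee (13) applies to (14). The residual $\xi=ta-M_th_t$ therefore satisfies

$$\|\xi\|\le t\sqrt{\gamma\delta S},\qquad\|\xi\|_{M_t^{-1}}\le\delta t\sqrt S.$$

Consequently

$$\|h_t\|_{M_t}\le2t\sqrt S,\qquad|a^Th_t-tS|\le2\delta tS.\tag{17}$$

We first bound the new perturbation. We have

$$e(x-h_t,\lambda(1+t))=e(x,\lambda)-\xi-(\gamma/\delta)h_t.$$

By (17), the last two terms have total norm at most $3\sqrt{\gamma\delta S}\le18\sqrt\delta\,\epsilon\omega_1$. Also $|h_t|\le12\delta\omega_1$. Each new pair is thus $(\kappa+18\sqrt\delta)$-near.

We next check the new bracket. By (17),

$$\lambda\big(\|\bar Bx\|^2-\|\bar B(x-h_t)\|^2\big)=2a^Th_t-\lambda\|\bar Bh_t\|^2=2tS(1+\zeta_t),$$

where $|\zeta_t|\le4\delta$. In case (b) we have $0<t_*\le\delta$ and

$$\lambda(\|\bar Bx\|^2-\Delta^2)=2t_*S(1+\zeta_\delta).$$

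For $\delta\le1/80$,

$$(1-10\delta)(1+4\delta)<1-4\delta,\qquad(1+10\delta)(1-4\delta)\ge1+4\delta.$$

So $x-h_{t_-}$ is outside and $x-h_{t_+}$ is inside. (If $t_+=\delta$ we reuse $h_\delta$, and the latter fact is already known.)

The new relative width is at most $20\delta^2\le\delta/4$. Hence there are $O(L)$ rounds, and the values of $\sqrt\delta$ sum to at most $2\sqrt{\delta_0}$. By induction and the choice of $\delta_0$, all pairs produced are $\kappa_0/2$-near.

*Step 4.* If we arrive from case (a), the two pairs have the same multiplier. Otherwise $\delta\le\epsilon^2$, and we give $x$ the multiplier of $y$. This changes $e$ by $\delta\|a\|\le4\epsilon^2\omega_1$. As $u$ is small, both pairs are now $\kappa_0$-near with a common multiplier.

For a fixed multiplier, nearness is a convex condition on the vector. Thus $x_*$ belongs to a good pair. It has $\|\bar Bx_*\|=\Delta$, so it is a feasible $\eta$-solution.

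*Cost.* The procedure solves $O(L)$ systems by Lemma 4.2. We have $Q=O(1)$ if $\eta=Lu$, and $Q=O(L^2)$ if $\eta=u$. This gives the two bounds on the number of calls. $\square$

## 6 Conclusions

A constrained least squares problem can inherit the backward error of an unconstrained black box, whatever its conditioning. The number of calls is polynomial in $\log\log(1/u)$, provided the box accepts damping and new right-hand sides. Linear combinations of solutions of (2) cannot achieve this in general, however many are computed. For $B=I$ and a blockwise box they can: a safeguarded secant iteration and one chord step suffice.

The results have three limitations. First, we have assumed exact arithmetic outside the box, and have not determined the precision that section 4 needs in practice. Second, for general $B$ we allow the radius to move by $\eta\|x\|$, and we do not know whether it can always be kept fixed at a similar cost. Third, the constants are not optimized, and we report no numerical experiments. It is also open whether $O(L)$ calls suffice for general $B$.

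## References

[ABD] A.Y. Aravkin, J.V. Burke, D. Drusvyatskiy, M.P. Friedlander and S. Roy (2019), *Level-set methods for convex optimization*, Math. Program. 174, 359–390.

[AG] H. Al Daas and N.I.M. Gould (2025), *Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems*, arXiv:2511.11135.

[All] Z. Allen-Zhu (2018), *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems 31.

[Bjo] Å. Björck (1967), *Iterative refinement of linear least squares solutions I*, BIT 7, 257–278.

[CH] A.J. Cox and N.J. Higham (1998), *Stability of Householder QR factorization for weighted least squares problems*, in Numerical Analysis 1997, Longman, 57–73.

[COC] T.F. Chan, J.A. Olkin and D.W. Cooley (1989), *Solving quadratically constrained least squares using black box unconstrained solvers*, report. A later version appeared in BIT 32 (1992), 481–495.

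[Eld] L. Eldén (1977), *Algorithms for the regularization of ill-conditioned least squares problems*, BIT 17, 134–145.

[EMN] E.N. Epperly, M. Meier and Y. Nakatsukasa (2024), *Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers*, arXiv:2406.03468.

[Gan] W. Gander (1981), *Least squares with a quadratic constraint*, Numer. Math. 36, 291–307.

[GRT] N.I.M. Gould, D.P. Robinson and H.S. Thorne (2010), *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput. 2, 21–57.

[Heb] M.D. Hebden (1973), *An algorithm for minimization using exact second derivatives*, Report T.P. 515, Atomic Energy Research Establishment, Harwell.

[HG] M. Hanke and C.W. Groetsch (1998), *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl. 98, 37–53.

[Hig] N.J. Higham (2002), *Accuracy and Stability of Numerical Algorithms*, second edition, SIAM, Philadelphia.

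[JV] K. Jain and V.V. Vazirani (2001), *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM 48, 274–296.

[Mal] A.N. Malyshev (2001), *Optimal backward perturbation bounds for the LSS problem*, BIT 41, 430–432.

[MS] J.J. Moré and D.C. Sorensen (1983), *Computing a trust region step*, SIAM J. Sci. Statist. Comput. 4, 553–572.

[Rei] C.H. Reinsch (1971), *Smoothing by spline functions II*, Numer. Math. 16, 451–454.

[Ste] G.W. Stewart (1977), *Research, development, and LINPACK*, in Mathematical Software III, Academic Press, 1–14.

[Ye] Y. Ye (1992), *A new complexity result on minimization of a quadratic function with a sphere constraint*, in Recent Advances in Global Optimization, Princeton University Press, 19–31.
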